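# Exact Equilibria of Catcher-Evader Games: Two Catchers Are Easy, Three Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Conitzer and Korzhyk introduced catcher-evader games, which generalize Bayesian security games. They gave a Nash equilibrium algorithm for games with one catcher and proved an exponential bound on its number of iterations. We allow several catchers, which captures security games in which the defender and the attacker have independent private types. With at most two catchers and any number of evaders, we compute an exact Nash equilibrium in time polynomial in the binary input length. With three catchers the problem is PPAD-complete, even for security games in which every type has a single resource. For any fixed number of catchers, we compute an additive $\varepsilon$-equilibrium in time polynomial in the input length, the magnitude of the data, and $1/\varepsilon$.

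## 1 Introduction

In a security game, a defender spreads a few resources over many targets while an attacker decides where to strike [Kiekintveld et al., 2009]. The defender rarely knows what the attacker values, so Bayesian models have been used since the earliest applications [Paruchuri et al., 2008]. The attacker may be equally unsure of the defender's priorities or of how many resources she has. This paper asks how much uncertainty of the second kind an efficient equilibrium algorithm can accommodate.

Without private information, a Nash equilibrium can be found in polynomial time even if the attacker has several resources [Korzhyk et al., 2011]. Li, Conitzer and Korzhyk [2016] added attacker types by means of *catcher-evader* games, in which one catcher faces $n$ evaders on a set $\Psi$ of sites. Their main algorithmic theorem gives a Nash equilibrium within $2|\Psi|+4|\Psi|3^{n|\Psi|}$ iterations. They asked whether polynomial time is possible, and Conitzer [2026] poses the same question for Bayesian security games. Their model has a single player on one of its two sides.

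We study games with $k$ catchers and $n$ evaders and prove three results.

1. If $\min(k,n)\le2$, an exact Nash equilibrium can be computed in polynomial time (Theorem 2). This improves both the running time and the scope of the theorem of Li et al. Their question is the special case $k=1$.
2. For $k=3$, computing an exact equilibrium is PPAD-complete, even in Bayesian security games with one resource per type (Theorem 1). So the number two cannot be increased unless all of PPAD is solvable in polynomial time.
3. If $\min(k,n)$ is fixed and the data have polynomially bounded magnitude, there is a fully polynomial additive approximation scheme (Theorem 3).

The proofs draw on several earlier ideas. If coverage is read as a price, the evaders resemble buyers in a matching market with imperfectly transferable utility [Demange and Gale, 1985]. Galichon and Jacquet [2024] relate such markets to hide-and-seek games. The algorithms of Dütting et al. [2011] and Balkanski et al. [2024] treat such markets with indivisible items, and representing binary-encoded probabilities by copies of items would take exponential space.

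Our innermost routine is an ascending process in the tradition of Kelso and Crawford [1982]. We run it on coarse grids and show that each refinement makes progress in at least one coordinate, which we need not identify. Clarkson [1995] uses a progress argument of this kind for linear programming. The reduction to a search in one or two dimensions parallels results on low-rank bimatrix games [Adsul et al., 2011; Mehta, 2014]. The hardness proof uses the sampling device of Daskalakis et al. [2009].

## 2 Notation

A *catcher-evader (CE) game* has a set $C$ of $k\ge1$ catchers, a set $E$ of $n\ge1$ evaders, and a set $\Psi$ of $m$ sites. Player $i$ has limits $\ell_{i,\psi}\ge0$ and a resource amount $r_i$ with $0\le r_i\le\sum_\psi\ell_{i,\psi}$. A strategy is a vector $x_i$ with
$$0\le x_{i,\psi}\le\ell_{i,\psi},\qquad\sum_\psi x_{i,\psi}=r_i.$$
The *coverage* of $\psi$ is $X_\psi=\sum_{j\in C}x_{j,\psi}$, and its *load* is $Y_\psi=\sum_{i\in E}x_{i,\psi}$. Player $i$ maximizes $\sum_\psi\mu_{i,\psi}x_{i,\psi}$, where the per-resource utilities are
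$$\begin{aligned}
\mu_{j,\psi}&=b_{j,\psi}+d_{j,\psi}Y_\psi,&d_{j,\psi}&\ge0&&(j\in C),\\
\mu_{i,\psi}&=b_{i,\psi}+d_{i,\psi}X_\psi,&d_{i,\psi}&\le0&&(i\in E).
\end{aligned}$$
The model of Li et al. has $k=1$ and strict signs. We omit its terms $a$ and $c$, which do not affect best responses.

All data are rational, and $L$ is their total binary length. Let $M\ge2$ be the least power of two that bounds every $|b_{i,\psi}|$, every $|d_{i,\psi}|$, and the sum of all limits.

A strategy is a best response exactly when it fills every site whose utility exceeds some threshold and avoids every site below that threshold. We relax this condition. A vector $x$ with $0\le x\le\ell$ is a *$\delta$-solution* if every player $i$ has a threshold $\theta_i$ such that
$$\Big|\sum_\psi x_{i,\psi}-r_i\Big|\le\delta,\tag{1}$$
$$x_{i,\psi}>0\Rightarrow\mu_{i,\psi}\ge\theta_i-\delta,\qquad x_{i,\psi}<\ell_{i,\psi}\Rightarrow\mu_{i,\psi}\le\theta_i+\delta.\tag{2}$$
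The $0$-solutions are the Nash equilibria (NE). An *$\varepsilon$-equilibrium* is a strategy profile in which no player can gain more than $\varepsilon$ by deviating.

## 3 Reducing Games to CE Games

### 3.1 Security Games

Suppose that the defender and the attacker draw private types independently. Type $i$, on either side, has probability $p_i$ and selects $n_i$ distinct targets. For each attacked target $\psi$, it receives $u_i^c(\psi)$ if $\psi$ is covered and $u_i^u(\psi)$ otherwise. Defender types have $u^c\ge u^u$, and attacker types have $u^c\le u^u$.

Make each defender type a catcher and each attacker type an evader, with
$$r_i=p_in_i,\qquad\ell_{i,\psi}=p_i,\qquad d_{i,\psi}=u_i^c(\psi)-u_i^u(\psi).$$
Set $b_{i,\psi}=0$ for catchers and $b_{i,\psi}=u_i^u(\psi)$ for evaders. Then $x_{i,\psi}$ is the probability that type $i$ occurs and selects $\psi$. As in [Li et al., 2016], Birkhoff–von Neumann decomposition realizes these marginals by mixed strategies. By independence, the NE of the CE game correspond to the Bayes–Nash equilibria.

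### 3.2 Swapping Roles

The role swap of Li et al. extends to several catchers. Describe each catcher by $x'_{j,\psi}=\ell_{j,\psi}-x_{j,\psi}$, with resource amount $\sum_\psi\ell_{j,\psi}-r_j$. Her per-resource utility becomes $-b_{j,\psi}-d_{j,\psi}Y_\psi$. That of evader $i$ becomes
$$b_{i,\psi}+d_{i,\psi}\sum_{j\in C}\ell_{j,\psi}-d_{i,\psi}X'_\psi.$$
All slopes change sign, and the gain from every deviation is preserved. We may therefore exchange $k$ and $n$, at the cost of replacing $M$ by $O(M^2)$.

## 4 Complexity of Three-Catcher Games

We reduce from the following problem, which Chen and Deng [2009] proved PPAD-complete. We have renamed the colors.

**2D-Brouwer.** A Boolean circuit colors $\{0,\dots,2^\nu-1\}^2$ with colors $1,2,3$, where $\nu\ge1$. A boundary point $p$ has color 2 if $p_2=0$, color 1 if $p_1=0\ne p_2$, and color 3 otherwise. Find a unit square whose corners show all three colors.

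The thresholds of the three catchers will encode a point of the plane $\theta_1+\theta_2+\theta_3=1$. The evaders will evaluate a circuit at that point.

A *threshold circuit* has gates $1,\dots,H$. Given values $\xi\in[0,1]^H$, the *signal* of gate $h$ is
$$s_h=A_h(\theta)+\sum_{g<h}w_{g,h}\,\xi_g,$$
where $A_h$ is affine. The inputs of $h$ are the gates $g$ with $w_{g,h}\neq0$. We call $\xi$ *consistent with $\theta$* if, whenever all inputs of $h$ have values in $\{0,1\}$,
$$s_h>\tfrac1{40}\Rightarrow\xi_h=1,\qquad s_h<-\tfrac1{40}\Rightarrow\xi_h=0.$$

**Lemma 1.** *From a 2D-Brouwer instance, one can construct in polynomial time a threshold circuit with nonnegative weights $w$ and distinct gates $o(t,j)$, for $1\le t\le9$ and $1\le j\le3$, with the following property. Let $\sum_j\theta_j=1$, let $\xi$ be consistent with $\theta$, and put $N_j=\sum_t\xi_{o(t,j)}$. If every $j$ with $\theta_j>1/10$ minimizes $N_j$, then a solution of the instance can be computed from $\theta$ in polynomial time.*

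*Proof.* For each sample $t\in\{1,\dots,9\}$ and coordinate $c\in\{1,2\}$, let
$$v_{t,c}=2^\nu(2-6\theta_c)+t/10.$$
Let $p^t_c$ be $\lfloor v_{t,c}\rfloor$, truncated to $[0,2^\nu-1]$. The nine points $p^t$ are corners of a common unit square.

Each sample has its own subcircuit. For $e=\nu-1,\dots,0$, bit $e$ of $p_c^t$ is computed by a gate with signal
$$v_{t,c}-2^e-\sum_{f>e}2^f\,\mathrm{bit}_f.$$
The bits feed a copy of the coloring circuit, whose Boolean gates we write as threshold gates with signals in $\mathbb Z+\frac12$. Gate $o(t,j)$ indicates that $p^t$ has color $j$. To remove negative weights, give each gate $g$ a twin $\bar g$ with the negated signal. Then replace every term $w\xi_g$ with $w<0$ by $w+|w|\xi_{\bar g}$.

Call $t$ *good* if $v_{t,1}$ and $v_{t,2}$ are both at distance at least $1/20$ from the integers. Each coordinate spoils at most one sample, so at least seven samples are good. By induction along the subcircuit of a good sample, all its signals have absolute value at least $1/20$, and all its gates have their intended values.

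Next we show that if some $p^t$ has color $j$, then $\theta_j>1/6$. For $j\in\{1,2\}$, the boundary condition gives $p^t_j\le2^\nu-2$, so $2-6\theta_j<1$. For $j=3$, it gives $p^t_1,p^t_2\ge1$, so $\theta_1,\theta_2<1/3$ and $\theta_3>1/3$.

Some color $j^*$ occurs at three or more good samples. Thus $N_{j^*}\ge3$ and $\theta_{j^*}>1/10$. By hypothesis, $N_j\ge3$ for every $j$. The samples that are not good contribute at most 2 to $N_j$, so every color occurs at a good sample. ∎

**Theorem 1.** *Computing an exact NE of a CE game is PPAD-complete. It is PPAD-hard already for three catchers, and even for Bayesian security games with three equally likely defender types in which every defender type and attacker type has one resource.*

*Proof.* Membership is Lemma 8 below. For hardness, take the circuit of Lemma 1. Adding a large multiple of $1-\sum_j\theta_j$ to $A_h$, we may assume that
$$A_h(\theta)=\beta_h-\sum_j\alpha_{h,j}\theta_j,\qquad\beta_h>0,\quad\alpha_{h,j}>0.$$
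Add a gate $0$, connected to no other gate, with $\beta_0=\alpha_{0,j}=1$. Put
$$\gamma=\frac1{40\,(1+\sum_{g,h}w_{g,h})},\qquad R=2H+1.$$

*Sites.* Catcher $j$ *owns* the sites $(h,j)$ for $0\le h\le H$, and one *spare site*. There is also a *refuge*, which nobody owns. Set $\lambda_{0,j}=R+1$. For $h\ge1$, set $\lambda_{h,j}=1$ if $h=o(t,j)$ for some $t$, and $\lambda_{h,j}=2$ otherwise. Write $\xi_{h,j}=X_{(h,j)}/\lambda_{h,j}$.

*Evaders.* There are three kinds.

- The *resident* of gate $h\ge0$ has resource amount $\gamma^h\beta_h$. His utility is $2-\xi_{h,j}$ at each $(h,j)$, and $1-X_\psi$ at the refuge.
- For each $w_{g,h}>0$, a *wire* has resource amount $\gamma^hw_{g,h}$. His utility is $3-3\xi_{g,j}$ at each $(g,j)$, $2-\xi_{h,j}$ at each $(h,j)$, and $1-X_\psi$ at the refuge.
- The *anchor* of catcher $j$ has resource amount 1, and utility $3R-X_\psi$ at her spare site.

At every site not listed for him, an evader has utility $-1-X_\psi$. Let $D$ be the evaders' total resource amount.

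*Catchers.* Catcher $j$ has resource amount $R$ and $b_{j,\psi}=0$. Her slope is $1/(\gamma^h\alpha_{h,j})$ at $(h,j)$, $1/10$ at her spare site, and $1/(20D)$ elsewhere.

Every limit of every player equals that player's resource amount. Hence a best response uses only sites of maximum per-resource utility. All numbers have polynomial length.

To obtain a security game, divide the catchers' amounts and limits by $3R$ and the evaders' by $D$. Multiply the evaders' slopes by $3R$ and the catchers' slopes by $D$. Per-resource utilities are unchanged, and the game has the form of Section 3.1 with one resource per type. We analyze the unscaled game. Fix an NE and let $\theta_j=\max_\psi\mu_{j,\psi}$.

*Step 1: only owners cover sites.* Each anchor strictly prefers his spare site, so $\theta_j\ge1/10$. A site that $j$ does not own gives her at most $1/20$, so she does not use it. In particular the refuge is uncovered. Residents and wires therefore obtain at least 1 and use only their listed sites. Each spare site has load exactly 1, so $j$ covers hers only if $\theta_j=1/10$.

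*Step 2: each gate has a single value.* The best response of catcher $j$ gives $Y_{(h,j)}\le\gamma^h\alpha_{h,j}\theta_j$, with equality if $\xi_{h,j}>0$. So if $\xi_{h,j}>0$, some evader uses $(h,j)$. Comparing his utility with that of the other two sites of the gate gives $\xi_{h,j}\le\xi_{h,j'}$ for all $j'$. Comparing it with the refuge gives $\xi_{h,j}\le1$. Thus the three numbers $\xi_{h,j}$ have a common value $\xi_h\in[0,1]$. Writing $Y_h$ for the total load of the three sites, we have
$$Y_h\le\gamma^h\sum_j\alpha_{h,j}\theta_j,\quad\text{with equality if }\xi_h>0.\tag{3}$$

*Step 3: the thresholds sum to 1.* Since $\xi_0\le R/(R+1)<1$, the resident of gate 0 stays entirely at that gate, and $Y_0=1$. By (3), $\sum_j\theta_j\ge1$. Some catcher therefore has $\theta_j>1/10$ and spends all of $R$ on gates. Gates $1,\dots,H$ absorb at most $2H<R$ of it, so $\xi_0>0$. Now (3) gives $\sum_j\theta_j=1$.

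*Step 4: $\xi$ is consistent with $\theta$.* Let $h\ge1$ have all its input values in $\{0,1\}$, and put
$$W=\gamma^h\Big(\beta_h+\sum_gw_{g,h}\xi_g\Big).$$
A wire from $g$ to $h$ with $\xi_g=0$ stays entirely at $g$. The wires leaving $h$ have total amount at most $\gamma^h/40$. Hence $Y_h\le W+\gamma^h/40$. If $\xi_h>0$, equality in (3) then gives $s_h\ge-1/40$.

If $\xi_h<1$, the resident of $h$ and all incoming wires with $\xi_g=1$ strictly prefer gate $h$. Then $Y_h\ge W$, and (3) gives $s_h\le0$. These two implications prove consistency.

*Step 5: decoding.* The amount that catcher $j$ spends on gates is
$$(R+1)\xi_0+2\sum_{h\ge1}\xi_h-N_j.$$
It is at most $R$, with equality if $\theta_j>1/10$. Every such $j$ therefore minimizes $N_j$, and Lemma 1 solves the 2D-Brouwer instance. ∎

## 5 Failure of Interchangeability

A second catcher already allows several strict equilibria. Take four players with one unit each. Each has limit 1 at the two sites shown and limit 0 elsewhere.

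| Player | First site and utility | Second site and utility |
|---|---|---|
| Catcher 1 | site 1: $1+Y_1$ | site 2: $3Y_2$ |
| Catcher 2 | site 3: $1+Y_3$ | site 4: $3Y_4$ |
| Evader 1 | site 1: $3-3X_1$ | site 4: $2-X_4$ |
| Evader 2 | site 3: $3-3X_3$ | site 2: $2-X_2$ |

With the players in this order, the pure profiles $(1,4,4,3)$ and $(2,3,1,2)$ are both strict NE. Combining the catchers of one with the evaders of the other does not give an NE. Our algorithm relies on uniqueness only in a smoothed problem in which the catchers' thresholds are fixed.

## 6 Computing Nash Equilibrium

We first fix the catchers' thresholds, ignore their resource constraints, and solve for everything else. This takes polynomial time for any number of catchers. We then search for thresholds at which the resource constraints hold. The catchers' *total* use of resources is monotone in the thresholds, which removes one dimension from the search. For two catchers, the remaining dimension can be handled by bisection.

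The search only needs to reach exponentially small error, by a standard rounding argument.

**Lemma 2.** *There is a polynomial $q$ such that an exact NE can be computed in polynomial time from any rational $2^{-q(L)}$-solution $x$.*

*Proof.* Form a linear program in $x'$, $\theta'$ and $\delta'\ge0$, with $0\le x'\le\ell$. Require $x'_{i,\psi}=x_{i,\psi}$ wherever $x_{i,\psi}\in\{0,\ell_{i,\psi}\}$. For the primed variables, impose (1) and each conclusion in (2) whose premise holds at $x$. Minimize $\delta'$.

Every feasible $x'$ is a $\delta'$-solution. The coefficients come from the game alone, so the optimum is a rational of length polynomial in $L$. For a suitable $q$, it is therefore either zero or greater than $2^{-q(L)}$. The given $x$ excludes the second case. ∎

### 6.1 Algorithm for Fixed Thresholds

Fix a precision $\eta=2^{-K}\le1$, with $K$ an integer, and catcher thresholds $\theta\in\mathbb R^k$. Running times in this subsection are measured in $L$, $K$ and the length of $\theta$, when $\theta$ is rational.

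**Catchers.** Let $\hat d_{j,\psi}=\max(d_{j,\psi},\eta)$ and $\rho(t)=\min(1,\max(0,t/\eta))$. Define
$$\hat x_{j,\psi}(Y;\theta)=\ell_{j,\psi}\,\rho(b_{j,\psi}+\hat d_{j,\psi}Y-\theta_j),\qquad P_\psi(Y;\theta)=\eta Y+\sum_{j\in C}\hat x_{j,\psi}(Y;\theta).$$
The function $P_\psi(\cdot\,;\theta)$ is a smoothed version of the coverage that a load attracts. It is an increasing piecewise-linear bijection of $\mathbb R$ with at most $2k$ breakpoints. Let $Q_\psi$ be its inverse, and let $Z=4M$. Since $P_\psi(0;\theta)\ge0$ and $P_\psi(M;\theta)\le2M$,
$$Q_\psi(0)\le0,\qquad Q_\psi(Z)>M.\tag{4}$$

**Evaders.** A *grid* $G$ assigns to each site a set $G_\psi\subseteq\eta\mathbb Z\cap[0,Z]$ containing $0$ and $Z$. A *cell* is a closed interval between consecutive points of $G_\psi$. The *full grid* contains every multiple of $\eta$ in $[0,Z]$.

Given $z\in[0,Z]^\Psi$, write each $z_\psi$ as a convex combination of the endpoints of its cell. The coefficients $\omega_{\psi,g}$ form a distribution on $G_\psi$, which we call the *lottery* at $\psi$.

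Evader $i$ is offered $\ell_{i,\psi}\omega_{\psi,g}$ units of the *option* $(\psi,g)$, whose worth is $b_{i,\psi}+d_{i,\psi}g$. He ranks options by decreasing worth, breaking ties first by smaller $g$ and then by a fixed order of sites. He accepts offers in this order until he holds $r_i$ units.

Let $Y^G_\psi(z)$ be the total amount accepted at $\psi$. It is continuous in $z$, and $\sum_\psi Y^G_\psi(z)=\sum_{i\in E}r_i\le M$. Each evader receives at most $2m$ nonzero offers, so $Y^G$ is easy to evaluate even for the full grid.

We say that $z$ *balances* $G$ if $Y^G_\psi(z)=Q_\psi(z_\psi)$ for every $\psi$. Our goal is to balance the full grid, which is exponentially large.

> **Algorithm 1.** Start with $G_\psi=\{0,Z\}$ for all $\psi$, and repeat:
>
> 1. Compute a vector $z$ that balances $G$, using Lemma 4.
> 2. If $z$ balances the full grid, return $z$.
> 3. For each $\psi$ such that $z_\psi$ is interior to a cell of length greater than $\eta$, add the midpoint of that cell to $G_\psi$.

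The analysis rests on a substitution property. Lotteries are compared by first-order stochastic dominance.

**Lemma 3.** *Let $S\subseteq\Psi$. Suppose that the lottery under $(G,z)$ is at least as high as the lottery under $(G',z')$ at every site in $S$, and at most as high at every other site. Then*
$$\sum_{\psi\in S}Y^G_\psi(z)\le\sum_{\psi\in S}Y^{G'}_\psi(z').$$

*Proof.* Fix an evader $i$. For an initial segment $I$ of his ranking of all options of the full grid, let $V(I)$ and $W(I)$ be the amounts offered in $I$ inside and outside $S$, respectively, under $(G,z)$. Define $V'$ and $W'$ in the same way for $(G',z')$. At each site, options with smaller $g$ rank earlier. Hence $V\le V'$ and $W\ge W'$.

Let $y$ and $y'$ be the amounts he accepts in $S$, and suppose that $y>y'$. Let $o$ be the last option inside $S$ that he uses under $(G,z)$. Let $o'$ be the last option outside $S$ that he uses under $(G',z')$. Both exist, since $y>0$ and $r_i-y'>0$.

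If $o$ precedes $o'$, let $I$ end at $o$. Under $(G',z')$ he accepts all offers in $I$, so $y'\ge V'(I)\ge V(I)\ge y$. If $o'$ precedes $o$, let $I$ end at $o'$. Under $(G,z)$ he accepts all offers in $I$, so $r_i-y\ge W(I)\ge W'(I)\ge r_i-y'$. Both cases contradict $y>y'$. Summing over evaders proves the lemma. ∎

Taking $S=\Psi\setminus\{\psi\}$ shows that raising coordinates other than $z_\psi$ cannot decrease $Y^G_\psi(z)$.

**Lemma 4.** *Every grid $G$ has a balancing vector. For rational $\theta$, one can be computed in time polynomial in $L$, $K$, the length of $\theta$, and $\sum_\psi|G_\psi|$.*

*Proof.* Ignore evaders with $r_i=0$. At each site, cut $[0,Z]$ into closed *segments* at the points of $G_\psi$ and the breakpoints of $Q_\psi$. A *configuration* selects a segment $J_\psi$ for every site and an option $o_i$ of $G$ for every evader. Let $O_i^-(z)$ be the amount offered to $i$ strictly before $o_i$, and let $O_i^+(z)$ also include $o_i$. Both functions are nonincreasing in $z$. Consider the program
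$$\max\sum_\psi z_\psi\quad\text{subject to}\quad z_\psi\in J_\psi,\quad O_i^-(z)\le r_i\le O_i^+(z),\quad Q_\psi(z_\psi)\le Y^G_\psi(z).$$
This is a linear program. The offers and $Q_\psi$ are affine on the selected segments. Under the second family of constraints, evader $i$ accepts every offer before $o_i$ and exactly $r_i-O_i^-(z)$ units of $o_i$, so $Y^G$ is affine as well.

Start with the first segments and the options at which the evaders finish when $z=0$. By (4), $z=0$ is feasible. Solve the program, and at the optimum $z$ make one of the following moves if possible.

- If some $z_\psi$ is the right endpoint of $J_\psi$, advance to the next segment. One exists because (4) excludes $z_\psi=Z$.
- If $O_i^+(z)=r_i$ and $o_i$ is not the last option of $G$ in the ranking of $i$, advance $o_i$ by one position.

Each move keeps $z$ feasible. Repeat until no move is possible. There are at most $(n+1)\sum_\psi|G_\psi|+2km$ moves. Each program is determined by its configuration, so the lengths of the numbers do not accumulate.

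Suppose that at the end $Q_\phi(z_\phi)<Y^G_\phi(z)$ for some $\phi$, and raise $z_\phi$ slightly. It stays in its segment, and no $O_i^-$ increases. Each inequality $r_i\le O_i^+$ survives, because either it was strict or $O_i^+$ is the constant $\sum_\psi\ell_{i,\psi}$. The load constraint at $\phi$ survives by continuity, and those at other sites survive by Lemma 3. This contradicts optimality, so $z$ balances $G$. ∎

**Lemma 5.** *Exactly one vector $z^*$ balances the full grid. For rational $\theta$, Algorithm 1 finds it in at most $1+m\log_2(Z/\eta)$ iterations and in polynomial time.*

*Proof.* By Lemma 4, some $z^*$ balances the full grid. Let $z$ balance a grid $G$. We claim that either $z=z^*$, or at some site $z_\psi$ and $z^*_\psi$ are interior to the same cell of $G_\psi$ of length greater than $\eta$.

Suppose there is no such site. At each site, one of two cases then holds. Either a point of $G_\psi$ lies weakly between $z_\psi$ and $z^*_\psi$, in which case it weakly separates the supports of the two lotteries. Or both values are interior to one cell of length $\eta$, in which case the lotteries use the same two endpoints. In both cases the lotteries are ordered in the same way as $z_\psi$ and $z_\psi^*$.

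Lemma 3 therefore applies to $S=\{\psi:z_\psi>z^*_\psi\}$ and gives
$$\sum_{\psi\in S}Q_\psi(z_\psi)\le\sum_{\psi\in S}Q_\psi(z^*_\psi).$$
Since $Q_\psi$ is strictly increasing, $S$ is empty. Exchanging the two vectors shows that $z=z^*$, which proves the claim. Taking $G$ to be the full grid gives uniqueness.

By the claim, every iteration that does not return bisects a cell with some $z^*_\psi$ in its interior. Since $Z/\eta$ is a power of two, the midpoints belong to the full grid, and this happens at most $\log_2(Z/\eta)$ times per site. Each iteration adds at most $m$ points. All the grids thus have polynomial size, and Lemma 4 bounds the time per iteration. ∎

### 6.2 Searching for the Thresholds

Let $z(\theta)$ balance the full grid, and let $Y(\theta)$ be its loads. Define $x(\theta)$ by giving each evader the amounts he accepts, and giving catcher $j$ the amounts $\hat x_{j,\psi}(Y_\psi(\theta);\theta)$. The resulting coverage is
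$$X_\psi(\theta)=z_\psi(\theta)-\eta Y_\psi(\theta).\tag{5}$$
We measure the overspending of catcher $j$ by
$$F_j(\theta)=\sum_\psi x_{j,\psi}(\theta)-r_j-\eta\theta_j.$$
Algorithm 1 evaluates $F$ exactly in polynomial time. Put $B=2M^2$ and $\Lambda=3mM^2/\eta^2+k$.

**Lemma 6.** *For any number of catchers, the following hold.*

*(a) If $\theta_j\ge B-1$, then $F_j(\theta)<-\eta$. If $\theta_j\le-(B-1)$, then $F_j(\theta)>\eta$.*

*(b) If $\theta'\ge\theta$ and $\theta'\ne\theta$, then $\sum_jF_j(\theta')<\sum_jF_j(\theta)$.*

*(c) $\|F(\theta)-F(\theta')\|_1\le\Lambda\|\theta-\theta'\|_\infty$.*

*Proof.* We use primes for quantities at $\theta'$.

(a) We have $-M\le b_{j,\psi}+\hat d_{j,\psi}Y_\psi\le M+M^2$. So catcher $j$ spends nothing in the first case and fills all her limits in the second. Since $B-1>1$, the term $-\eta\theta_j$ gives the stated bounds.

(b) Here $P_\psi(\cdot\,;\theta')\le P_\psi(\cdot\,;\theta)$, so $z'_\psi>z_\psi$ implies $Y'_\psi>Y_\psi$. By Lemma 3, the total load on $\{\psi:z'_\psi>z_\psi\}$ cannot increase. This set is therefore empty, and $z'\le z$. The total load is constant, so (5) shows that the total coverage does not increase. The terms $-\eta\theta_j$ make the inequality strict.

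(c) Let $h=\|\theta-\theta'\|_\infty$. Because $\hat d_{j,\psi}\ge\eta$, we have $P_\psi(Y;\theta')\le P_\psi(Y+h/\eta;\theta)$ for all $Y$. On $S=\{\psi:z'_\psi\ge z_\psi\}$, this gives $Y_\psi-Y'_\psi\le h/\eta$. Lemma 3 gives $\sum_S(Y_\psi-Y'_\psi)\ge0$. Together these imply $\sum_S|Y_\psi-Y'_\psi|\le2|S|h/\eta$.

The same argument with the roles exchanged applies to the complement of $S$. Hence $\|Y-Y'\|_1\le2mh/\eta$, and
$$|x_{j,\psi}-x'_{j,\psi}|\le\frac{\ell_{j,\psi}}\eta\Big(\frac{2mMh}\eta+h\Big)\le\frac{3mM\ell_{j,\psi}\,h}{\eta^2}.$$
Sum over $j$ and $\psi$, and add $k\eta h$ for the terms $\eta\theta_j$. ∎

**Lemma 7.** *If $\|F(\theta)\|_\infty\le\eta$, then $\|\theta\|_\infty<B$, and $x(\theta)$ is a $3M^2\eta$-solution with catcher thresholds $\theta$. The evaders' resource constraints hold exactly.*

*Proof.* Lemma 6(a) gives $|\theta_j|<B$. Each catcher therefore satisfies (1) with error at most $\eta(1+B)\le3M^2\eta$. Using $\hat d$ in place of $d$ changes her per-resource utilities by at most $\eta M$. So by the definition of $\rho$, she satisfies (2) with error at most $\eta(M+1)$.

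An evader accepts exactly $r_i$ units. If $r_i=0$, any large threshold satisfies (2). Otherwise let $\theta_i$ be the worth of the last option he uses. Every option $(\psi,g)$ with a nonzero offer has $|g-z_\psi|\le\eta$. By (5), its worth is within $\eta M(M+1)$ of $\mu_{i,\psi}$. If $x_{i,\psi}>0$, he uses such an option, and its worth is at least $\theta_i$. If $x_{i,\psi}<\ell_{i,\psi}$, he declines part of such an option, and its worth is at most $\theta_i$. This proves (2). ∎

We can now supply the membership claim of Theorem 1.

**Lemma 8.** *The function $F$ has a zero in $[-B,B]^k$. Computing an exact NE is in PPAD for arbitrary $k$ and $n$.*

*Proof.* Let $T(\theta)$ be $\theta+F(\theta)$, truncated coordinatewise to $[-B,B]$. Suppose that $\theta\in[-B,B]^k$ and $\|T(\theta)-\theta\|_\infty\le\eta$. Truncation from above in coordinate $j$ would require $\theta_j\ge B-1$ and $F_j(\theta)>0$, contrary to Lemma 6(a). Truncation from below is excluded in the same way. Thus $F(\theta)=T(\theta)-\theta$. In particular, a Brouwer fixed point of $T$ is a zero of $F$.

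Finding a point that a self-map of a rational box moves by at most a given binary-encoded tolerance is in PPAD, provided that the map is polynomial-time computable and has a Lipschitz constant of polynomial length [Etessami and Yannakakis, 2010]. Choose $K$ polynomial in $L$ with $3M^2\eta\le2^{-q(L)}$. Lemmas 5 and 6(c) show that $T$ meets these conditions. Lemmas 7 and 2 turn a point moved by at most $\eta$ into an exact NE. ∎

For two catchers, bisection replaces the fixed-point computation. This gives the main result.

**Theorem 2.** *An exact NE of a CE game with at most two catchers, or at most two evaders, can be computed in time polynomial in $L$.*

*Proof.* By Section 3.2, we may assume $k\le2$. Adding a catcher with zero limits if necessary, we may assume $k=2$. Choose $K$ polynomial in $L$ with $3M^2\eta\le2^{-q(L)}$. By Lemmas 7 and 2, it suffices to find $\theta$ with $\|F(\theta)\|_\infty\le\eta$.

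Write $\theta=(t+s,t-s)$ with $s\in[-B,B]$. By Lemma 6, $F_1+F_2$ is continuous and strictly decreasing in $t$. It is positive at $t=-2B$ and negative at $t=2B$, so it has a unique zero $t(s)$. Moreover,
$$|t(s)-t(s')|\le|s-s'|,$$
since otherwise one zero would exceed the other in both coordinates of $\theta$, contrary to Lemma 6(b). It follows that
$$f(s)=F_1\big(t(s)+s,\;t(s)-s\big)$$
is $2\Lambda$-Lipschitz.

At $s=B$, either $\theta_1\ge B$ or $\theta_2\le-B$. Since $F_1=-F_2$ at $t(B)$, Lemma 6(a) gives $f(B)<0$ in both cases. Symmetrically, $f(-B)>0$.

We bisect on $s$, maintaining an interval on whose endpoints $f$ has opposite signs. At its midpoint $s$, an inner bisection finds $\tilde t$ within $\eta/(4\Lambda)$ of $t(s)$. At $\tilde\theta=(\tilde t+s,\tilde t-s)$, Lemma 6(c) gives
$$|F_1(\tilde\theta)+F_2(\tilde\theta)|\le\eta/4,\qquad|F_1(\tilde\theta)-f(s)|\le\eta/4.$$
If $|F_1(\tilde\theta)|\le\eta/2$, then $\|F(\tilde\theta)\|_\infty\le\eta$ and we stop. Otherwise $F_1(\tilde\theta)$ has the sign of $f(s)$, which tells us which half to keep.

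The interval always contains a zero of $f$. Once its length is at most $\eta/(8\Lambda)$, its midpoint has $|f(s)|\le\eta/4$, and the stopping test succeeds. We therefore call Algorithm 1 only $O(\log^2(B\Lambda/\eta))$ times, always on thresholds of polynomial length. ∎

### 6.3 Approximation with More Catchers

The Lipschitz constant $\Lambda$ is polynomial in $1/\eta$. It does not depend on how small the slopes or the resource amounts are. This allows an exhaustive search over thresholds.

**Theorem 3.** *Let $\kappa=\min(k,n)$ and $0<\varepsilon\le1$. An $\varepsilon$-equilibrium can be computed in time $(\kappa mM/\varepsilon)^{O(\kappa)}\,\mathrm{poly}(L)$.*

*Proof.* By Section 3.2, we may assume $k=\kappa$. Take the largest $\eta=2^{-K}$ with $3(k+5)M^4\eta\le\varepsilon$, and put $\delta=3M^2\eta$. Evaluate $F$ on a mesh of spacing $\eta/\Lambda$ in $[-B,B]^k$. By Lemmas 8 and 6(c), some mesh point has $\|F(\theta)\|_\infty\le\eta$. Lemma 7 gives a $\delta$-solution $x$.

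Change each catcher's vector by at most $\delta$ in the $1$-norm, within her limits, so that she spends exactly $r_j$. Call the resulting profile $x'$. The catchers' per-resource utilities are unchanged, and the evaders' change by at most $kM\delta$.

A deviation of player $i$ to a strategy $\tilde x_i$ gains
$$\sum_\psi(\tilde x_{i,\psi}-x'_{i,\psi})(\mu_{i,\psi}-\theta_i),$$
because both vectors sum to $r_i$. An evader satisfies (2) with error $(1+kM)\delta$, so he gains at most $M(1+kM)\delta$. For a catcher, the same sum with $x$ in place of $x'$ is at most $M\delta$ by (2). Since $|\mu_{i,\psi}-\theta_i|\le2B$, passing to $x'$ adds at most $2B\delta$. Both gains are at most $(k+5)M^2\delta\le\varepsilon$. ∎

For the security games of Section 3.1 with payoffs in $[-1,1]$, we have $M=O(m)$. Theorem 3 is then a fully polynomial additive approximation scheme for any fixed number of defender types.

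## 7 Future Research

The number of arithmetic operations in Theorem 2 depends on the length of the input numbers. We have not shown that two-catcher games admit a strongly polynomial algorithm, and our results do not settle the worst-case running time of the original algorithm of Li et al. Our model also assumes that types are independent and that a player's payoffs do not depend on the opponent's type. It would be useful to know which forms of correlation or type dependence preserve the monotonicity in Lemma 6(b), on which the two-catcher algorithm rests.
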